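# Who Gains from Link Recommendations for PageRank Fairness?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommending links can raise the PageRank of a protected group to its share $\phi$ of the population, but this criterion records only the group total. We ask which members receive the gain. We first consider networks on $n$ nodes with bounded out-degree and PageRank $O(1/n)$ at every node, in which the group misses its share by a constant. If every member is within a bounded number of hops of the other group, then *every* smallest set of links that restores fairness gives all but an arbitrarily small constant part of the gain to $O(n^{1/3})$ nodes. If every member links to the other group, the number is $\Theta(n^{1/3})$. We then require every member to have PageRank at least $\theta/n$, where $\gamma\le\theta\le1$ and $\gamma$ is the restart probability. For networks with $m$ edges, average degree tending to infinity and maximum out-degree $o(n)$, a geometric program determines the number of links needed up to $o(m)$. The worst case is exactly $(\theta\phi/(1-\phi)+o(1))\,m$. Thus, in the worst case, parity for every member costs $1/\gamma$ times as much as parity for the group.

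**KEYWORDS:** PageRank, link recommendations, within-group fairness, link farms

## 1 INTRODUCTION

When a centrality measure undervalues a group, one can change either the measure or the network. Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas [16] proposed the second remedy for PageRank. They computed the effect of a new link on the total PageRank of a group and used it to recommend links that raise this total.

A higher total need not help a typical member. In this paper, we ask who receives the added PageRank, and what it costs to share it. We call a set of new links a *repair* if it brings the group to its fair share.

A rough calculation suggests an answer. Connect $w$ members into a clique and point all other new links at them. The clique costs about $w^2$ links. About $1/w$ of its PageRank escapes along old edges, and making up for this loss costs about $n/w$ links. The two costs balance at $w=n^{1/3}$. This describes only one construction, but we prove that no cheapest repair can spread its gain more widely.

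Our contributions are the following:

- **A cube-root law.** Consider networks with bounded out-degree, PageRank $O(1/n)$ at every node and a constant fairness gap. If all members are within a bounded distance of the other group, every cheapest repair has $O(n^{1/3})$ beneficiaries. If that distance is one, it has $\Theta(n^{1/3})$, and having $\sigma n$ beneficiaries takes $\Theta(\sqrt\sigma\,n)$ extra links, for $n^{-2/3}\ll\sigma\ll1$.
- **An algorithm for sharing the gain.** Given a PageRank floor of order $1/n$ for each member, we find a repair that meets all floors and exceeds the optimum by at most $\varepsilon m+O_\varepsilon(n)$ links. We need the maximum out-degree to be a sufficiently small fraction of $n$.
- **The exact price of sharing.** For large average degree and maximum out-degree $o(n)$, the floor $\theta/n$ costs asymptotically $\theta\phi/(1-\phi)$ new links per existing edge in the worst case.

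Section 2 reviews earlier work and Section 3 states our questions formally. Section 4 proves the cube-root law, Section 5 treats floors, and Section 6 concludes.

## 2 RELATED WORK

**PageRank fairness.** Fairness has been sought by changing the algorithm [9, 17], reweighting edges [18], rewiring edges [11] and adding edges [16]. The last of these is our starting point. Its formulas are exact for links added at one source, but it does not study how many links fairness takes or how the gain is divided. Minimum sets of edge additions have recently been studied for top-$k$ Katz centrality [14].

**Fairness within groups.** It is well known that parity for a group can hide unfairness to its subgroups [5, 10]. Within-group disparities also arise in link prediction with graph neural networks [15]. We show that for PageRank they are forced by optimality, and we determine their size.

**PageRank optimization.** Link farms and link bombs are familiar from work on web spam [1, 8], and our constructions use that idea. De Kerchove et al. [4] describe optimal out-links for a set of pages. Fercoq et al. [6] give conditions under which all controlled pages should point to one "master" page. They also solve the continuous problem under linear constraints, such as floors, and give a heuristic for its discrete version. These structural results do not involve a network-wide budget of links, which is what produces the exponent $1/3$.

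Under such a budget, Olsen et al. [12] give a constant-factor approximation for the PageRank of one node. Gupta et al. [7] prove that matching prescribed scores by edge additions is NP-complete, and they give heuristics. We know of no earlier guarantee on the number of links needed to meet individual floors. Our relaxation is a geometric program [2], a tool also used to allocate resources against epidemics [13].

## 3 DEFINITIONS

### 3.1 PageRank after Adding Links

Let $G=(V,E)$ be a simple directed graph without loops, with $n$ nodes, $m$ edges and out-degrees $d_x\ge1$. Fix $\gamma\in(0,1)$ and let $\alpha=1-\gamma$. The PageRank vector [3] satisfies

$$p(v)=\frac\gamma n+\alpha\sum_{(x,v)\in E}\frac{p(x)}{d_x}.$$

It is the law of the last node of a walk that starts at a uniform node and, before each step, stops with probability $\gamma$. For a vector $a$ and a set $Y$, we write $a(Y)$ for the sum of $a$ over $Y$.

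As in [16], new links are directed. Any absent link other than a loop may be added. For a set $L$ of new links, $P_L$ and $p^L$ are the transition matrix and the PageRank vector of $(V,E\cup L)$.

For a vector $D\ge d$ of new out-degrees, let $k(D)=\sum_x(D_x-d_x)$, and define $q^D$ by

$$q^D(v)=\frac\gamma n+\alpha\sum_{(x,v)\in E}\frac{q^D(x)}{D_x}.\tag{1}$$

If $L$ results in out-degrees $D$, then $q^D(v)$ is the probability of stopping at $v$ without having used a new link. It does not depend on where the new links point. The remaining mass is $z=p^L-q^D$. The *gain* of a node is $g(v)=(p^L(v)-p(v))^+$.

**Lemma 3.1.**

1. *$q^D$ is nonincreasing in $D$, and $\gamma/n\le q^D\le p$.*
2. *For $D,D'\ge d$,*
$$\sum_v\big(q^{D'}(v)-q^D(v)\big)^+\le\frac1\gamma\sum_xq^D(x)\,d_x\Big(\frac1{D'_x}-\frac1{D_x}\Big)^+.$$
3. *$g\le z\le g+p$, and $z(Y)\ge\alpha^i\sum_xz(x)P_L^i(x,Y)$ for all $Y\subseteq V$ and $i\ge0$.*

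*Proof.* Part 1 follows by iterating Equation 1. For part 2, the difference $u=q^{D'}-q^D$ satisfies

$$u(v)=\alpha\sum_{(x,v)\in E}\Big[\frac{u(x)}{D'_x}+q^D(x)\Big(\frac1{D'_x}-\frac1{D_x}\Big)\Big].$$

Take positive parts, sum over $v$, and use $d_x\le D'_x$. For part 3, we have $g\le z$ because $q^D\le p$, and $z\le p^L\le g+p$. Subtracting Equation 1 from the equation for $p^L$ gives $z^T\ge\alpha z^TP_L$, which we iterate. □

### 3.2 Repairs and Their Beneficiaries

The protected group $S$ has $\phi n$ *members*, where $0<\phi<1$. The nodes of $B=V\setminus S$ are *blue*. Following [16], the network is fair to $S$ if $p(S)\ge\phi$.

A *repair* is a set $L$ with $p^L(S)\ge\phi$. Completing the graph is always a repair. We write $\mathrm{OPT}$ for the size of a smallest one, and call repairs of that size *cheapest*.

For $\eta>0$, the *number of beneficiaries* of $L$ is

$$N_\eta(L)=\min\{|F|:\ F\subseteq V,\ g(V\setminus F)\le\eta\}.$$

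The total gain $g(V)$ of a repair is at least $\phi-p(S)$. When $\eta$ is much smaller than this gap, $N_\eta$ counts the nodes that take nearly all of the gain.

The *depth* of a member is the length of a shortest directed path in $G$ from it to $B$, or infinity if there is none. Let $Z_r$ be the set of members of depth greater than $r$. We study two questions.

**How many beneficiaries can a cheap repair have?** We bound $N_\eta$ for all cheapest and nearly cheapest repairs.

**What does it cost to protect every member?** We estimate the size of the smallest repair that also gives each member a prescribed minimum PageRank.

## 4 THE BENEFICIARIES OF A CHEAP REPAIR

Throughout this section we assume

$$d_x\le\Delta\ \text{ and }\ p(x)\le M/n\ \text{ for all }x,\qquad p(S)\le\phi-\delta,\tag{2}$$

where $\Delta$, $M$ and $\delta>0$ are constants. Every undirected network of maximum degree $\Delta$ satisfies the first two conditions with $M=\Delta$. Indeed, the vector $d/n$ is a supersolution of the PageRank equation, so $p\le d/n$.

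Every in-neighbor sends a node at least $\alpha\gamma/(\Delta n)$. Hence Condition 2 also bounds the in-degrees, by $\Delta'=M\Delta/(\alpha\gamma)$.

We fix an integer $r\ge1$ and $\eta\in(0,1)$. All constants may depend on $\gamma,\phi,\delta,\Delta,M,r$. Those in Theorems 4.4 and 4.5 may also depend on $\eta$. We take $n$ sufficiently large.

### 4.1 The Value of a Link

Let $\beta(D)=q^D(B)$, and define

$$f(k)=\min\{\beta(D):D\ge d\text{ integral},\ k(D)=k\},\qquad I=\min\{k:f(k)\le1-\phi\}.$$

Thus $I$ is what a repair would cost if a walk that used a new link could never stop at a blue node. Since $p^L(B)=\beta(D)+z(B)$, we have $I\le\mathrm{OPT}$.

**Lemma 4.1.** *$I=\Theta(n)$, and there are constants $c_1,C_1>0$ such that, for $0\le k\le I+2n$,*

$$c_1/n\le f(k)-f(k+1)\le C_1/n.$$

*Proof.* By Lemma 3.1(2), lowering one coordinate of $D$ by one raises $\beta$ by at most $M/(\gamma n)$. This proves the upper bound for every $k$. As $f(0)\ge1-\phi+\delta$, it also gives $I\ge\gamma\delta n/M$. The choice $D=\lceil1/(1-\phi)\rceil d$ gives $\beta(D)\le\gamma(1-\phi)+\alpha(1-\phi)=1-\phi$. Hence $I=O(n)$.

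Let $b_x$ be the number of blue out-neighbors of $x$ in $G$. Summing Equation 1 over $B$ gives

$$\beta(D)=\gamma(1-\phi)+\alpha\sum_xq^D(x)\,b_x/D_x.\tag{3}$$

For $D=d$ the left side exceeds $1-\phi$. So the nodes with $b_x\ge1$ have total PageRank at least $1-\phi$, and there are at least $(1-\phi)n/M$ of them.

Let $D$ attain $f(k)$. Since $\sum_xD_x=O(n)$, one of these nodes has $D_x=O(1)$. Raise that coordinate by one. No term of Equation 3 increases, and the term of $x$ falls by at least $\alpha\gamma/(nD_x(D_x+1))$. □

The next lemma shows that nodes of high degree waste their links.

**Lemma 4.2.** *There is an integer constant $K_0\ge\Delta$ with the following property. Let $D\ge d$ be integral with $k=k(D)\le I+2n$, and let $H=\{x:D_x\ge2K_0\}$. Then*

$$\beta(D)\ge f(k)+\frac{c_1}{4n}D(H).$$

*In particular, a vector attaining $f(k)$ has all its coordinates below $2K_0$.*

*Proof.* Choose $K_0\ge\Delta$ with $K_0^2\ge2M\Delta/(\gamma c_1)$. Lower $D_x$ to $K_0$ for every $x\in H$. This removes $s\ge D(H)/2\ge K_0|H|$ links. By Lemma 3.1(2), it raises $\beta$ by at most

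$$\frac{M\Delta|H|}{\gamma nK_0}\le\frac{c_1s}{2n}.$$

Therefore $\beta(D)+c_1s/(2n)\ge f(k-s)\ge f(k)+c_1s/n$. □

Link farms come close to the cost $I$. The following lemma is proved in Appendix A.

**Lemma 4.3.** *There are positive constants $K_1,C_2,c_2,c_3$ with the following property. Let $1\le j\le r$, let $K\ge K_1$ be an integer, and let $W$ consist of $w\ge K+1$ members of depth at least $j$. Then there is a repair of size at most*

$$I+C_2\,(wK+nK^{-j}).$$

*If $w\le c_3n$, it can be chosen so that $g(v)\ge c_2/w$ for every $v\in W$.*

### 4.2 The Cube-Root Law

**Theorem 4.4.** *Assume Condition 2. For $0\le\varepsilon\le1$, every repair $L$ with $|L|\le\mathrm{OPT}+\varepsilon n$ satisfies*

$$N_\eta(L)\le|Z_r|+O\big(n^{1/3}+\varepsilon^{1+1/r}\,n\big).$$

*Proof.* Let $j$ be the largest integer in $\{1,\dots,r\}$ such that at least $3n^{1/3}$ members have depth at least $j$. Then $|Z_j|\le|Z_r|+3n^{1/3}$. Lemma 4.3, with $K=\lceil n^{1/(j+2)}\rceil$ and $w=K+1$, gives

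$$\mathrm{OPT}\le I+O(n^{2/(j+2)}).$$

Put $\xi=\varepsilon+n^{-j/(j+2)}$. Then $I\le|L|\le I+O(\xi n)$ and $|L|\le I+2n$. Since $f(I-1)>1-\phi$, Lemma 4.1 gives $f(|L|)\ge1-\phi-O(\xi)$.

Let $D$ be the out-degrees after adding $L$. As $L$ is a repair, Lemma 4.2 yields

$$1-\phi\ \ge\ \beta(D)+z(B)\ \ge\ f(|L|)+\frac{c_1}{4n}D(H)+z(B).$$

Consequently,

$$z(B)=O(\xi),\qquad D(H)=O(\xi n).\tag{4}$$

Let $T=c\,(\eta/\xi)^{1/j}$, for a small constant $c$ fixed below. If $T<2K_0$, then $\xi$ is bounded below by a constant. So is $\varepsilon$, as $n$ is large, and the claim is trivial. Otherwise, the set $H_T=\{x:D_x\ge T\}$ lies in $H$, and so

$$|H_T|\le D(H)/T=O(\xi^{1+1/j}n).$$

Let $F_0$ consist of $Z_j$ and all nodes that reach $H_T$ in $G$ by a path of at most $j-1$ edges. In-degrees are bounded, so $|F_0|\le|Z_j|+O(|H_T|)$. Moreover,

$$\xi^{1+1/j}n\le4\big(\varepsilon^{1+1/j}n+n^{1/(j+2)}\big)\le4\big(\varepsilon^{1+1/r}n+n^{1/3}\big).$$

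Thus $F_0$ has the claimed size.

A member $x\notin F_0$ has some depth $i\le j$. The first $i$ nodes of a shortest path from $x$ to $B$ lie outside $H_T$, so $P_L^i(x,B)\ge T^{-i}$. By Lemma 3.1(3), the members of depth $i$ outside $F_0$ have total $z$-mass at most $(T/\alpha)^iz(B)$. Adding over $i$ and including the blue nodes,

$$z(V\setminus F_0)\le(j+1)(T/\alpha)^j\,z(B)\le\eta,\tag{5}$$

if $c$ is small enough. Since $g\le z$, we get $N_\eta(L)\le|F_0|$. □

The proof reflects a simple tension. A nearly cheapest repair cannot let the diverted PageRank flow back to the blue group. To stop that flow, it must dilute the old edges at or near each beneficiary with many new links. Those links divert almost nothing themselves, so the repair can afford them at only a few nodes.

We now show that the term $n^{1/3}$ is tight for $r=1$, and that the dependence on $\varepsilon$ is tight for every $r$.

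**Theorem 4.5.** *Assume Condition 2, and let $\eta\le\min\{\alpha\delta/18,\ c_2/2\}$. There are positive constants $C,\varepsilon_0$ such that the following hold.*

1. *If every member has a blue out-neighbor, every cheapest repair has $N_\eta(L)=\Omega(n^{1/3})$.*
2. *Suppose $Cn^{-1/3}\le\varepsilon\le\varepsilon_0$ and at least $\varepsilon^{1+1/r}n$ members have depth at least $r$. Then some repair with $|L|\le\mathrm{OPT}+\varepsilon n$ has $N_\eta(L)=\Omega(\varepsilon^{1+1/r}n)$.*

*Proof.* (1) Apply the previous proof with $r=1$ and $\varepsilon=0$. Equations 4 and 5 give $z(B)=O(n^{-1/3})$ and a set $F_0$ of size $O(n^{1/3})$ with $z(V\setminus F_0)\le\eta$.

Let $F$ be any set with $g(V\setminus F)\le\eta$, and put $w=|F|$. Then $w\ge1$, because $g(V)\ge\delta$. For large $n$ we have $p(F_0)\le M|F_0|/n\le\eta$. Hence

$$z(V\setminus F)\le z(V\setminus F_0)+g(F_0\setminus F)+p(F_0)\le3\eta.$$

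Let $F^+=\{x\in F:D_x\ge2w\}$ and $F^-=F\setminus F^+$. At least half of the out-links of each node in $F^+$ leave $F$. Lemma 3.1(3) therefore gives $z(F^+)\le6\eta/\alpha$. Since $z(V)\ge g(V)\ge\delta$,

$$z(F^-)\ge\delta-9\eta/\alpha\ge\delta/2.$$

Each member in $F^-$ moves to $B$ with probability at least $1/(2w)$. By Lemma 3.1(3) again,

$$z(F^-)\le(1+2w/\alpha)\,z(B)=O(wn^{-1/3}).$$

It follows that $w=\Omega(n^{1/3})$.

(2) Let $C'=\max\{1,2C_2\}$. Apply Lemma 4.3 with

$$j=r,\qquad K=\lceil(C'/\varepsilon)^{1/r}\rceil,\qquad w=\lfloor\varepsilon n/(C'K)\rfloor.$$

For small $\varepsilon_0$ we have $K\ge K_1$ and $w\le\varepsilon^{1+1/r}n\le c_3n$. Also $\varepsilon n/K^2=\Omega(\varepsilon^3n)$, so $w\ge K+1$ if $C$ is large.

The resulting repair has at most $I+\varepsilon n$ links. A set of fewer than $w/2$ nodes misses more than half of $W$, and hence misses gain more than $c_2/2\ge\eta$. Therefore $N_\eta(L)\ge w/2=\Omega(\varepsilon^{1+1/r}n)$. □

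Taking $r=1$ in both theorems gives the following.

**Corollary 4.6.** *Assume Condition 2, let every member have a blue out-neighbor, and let $\eta$ be as in Theorem 4.5. Every cheapest repair has $N_\eta=\Theta(n^{1/3})$. There are also positive constants $C,\sigma_0$ such that, for $Cn^{-2/3}\le\sigma\le\sigma_0$, the smallest repair with $N_\eta\ge\sigma n$ has $\mathrm{OPT}+\Theta(\sqrt\sigma\,n)$ links.*

## 5 LINK RECOMMENDATIONS THAT SHARE THE GAIN

We now drop Condition 2 and protect members directly. Each member $v$ has a *floor* $\ell_v\ge\gamma/n$, with $\ell(S)\le\phi$. For blue nodes we set $\ell_v=\gamma/n$. An *$\ell$-repair* is a repair with $p^L\ge\ell$, and $\mathrm{OPT}_\ell$ is the size of a smallest one.

Uniform floors $\theta/n$ interpolate between two notions of fairness. For $\theta=\gamma$, restarts alone meet the floors, and we recover the notion of [16]. For $\theta=1$, the network must be fair to every subgroup of $S$.

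### 5.1 Computing a Repair

Let $\mathrm{val}$ be the minimum of $k(D)$ over real vectors $D\ge d$ and $\pi\ge\ell$ such that

$$\pi_v\ge\frac\gamma n+\alpha\sum_{(x,v)\in E}\frac{\pi_x}{D_x}\quad(v\in V),\qquad\pi(V)\le1,\qquad\pi(B)\le1-\phi.\tag{6}$$

Minimizing $\sum_xD_x$ under these constraints is a geometric program, so it is convex in the variables $\log\pi_v$ and $\log D_x$. The program does not mention the targets of the new links. We show that they can be chosen afterwards at little cost.

**Theorem 5.1.** *Fix $\gamma,\phi,M\ge1$ and $\varepsilon>0$. There is a constant $K$ such that, whenever all out-degrees are at most $n/K$ and all floors are at most $M/n$,*

$$\mathrm{val}\le\mathrm{OPT}_\ell\le\mathrm{val}+\varepsilon m+Kn.$$

*An $\ell$-repair within the upper bound can be found in polynomial time.*

The lower bound holds because the PageRank vector and out-degrees of any $\ell$-repair satisfy Equation 6. The upper bound is attained by Algorithm 1, which we specify and analyze in Appendix B.

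> **Algorithm 1** Shared Repair
>
> 1. Solve Program 6. Scale the degrees by $1+\varepsilon$, then cap and round them.
> 2. Give large degrees to a small set $W$ of members.
> 3. Raise the floors on $W$ until the planned PageRank sums to nearly one.
> 4. Increase the degree of each node whose links would carry too much PageRank.
> 5. Point each new link, if possible, at a node still short of its planned PageRank.

### 5.2 The Price of a Floor

**Theorem 5.2.**

1. *For every network and all floors, $\mathrm{val}\le\dfrac{\ell(S)}{1-\phi}\,m$.*
2. *Let $\theta\in(0,1]$ be rational. There are networks with arbitrarily large average degree, and with maximum out-degree an arbitrarily small fraction of $n$, in which every repair giving each member at least $\theta/n$ has at least $\dfrac{\theta\phi}{1-\phi}\,m$ links.*

*Proof.* (1) Let $t=\ell(S)/(1-\phi)$ and $D=(1+t)d$. Let $\pi$ solve

$$\pi_v=\ell_v+\alpha\sum_{(x,v)\in E}\pi_x/D_x.$$

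Summing over $v$, and using $\ell(V)=(1-\phi)(\gamma+t)$, gives

$$\pi(V)=(1-\phi)(1+t)=1-\phi+\ell(S)\le1.$$

Moreover, $\pi(B)\le\gamma(1-\phi)+\alpha\pi(V)/(1+t)=1-\phi$. So $(\pi,D)$ is feasible, and $k(D)=tm$.

(2) Choose a large integer $d_0$ such that $\theta d_0$ and $\theta d_0\phi/(1-\phi)$ are integers, and take $n$ much larger. Place the blue nodes on a cycle, and link each to the next $d_0$. Link each member to a block of $\theta d_0$ consecutive blue nodes, laying the blocks end to end around the cycle. Every edge then points to a blue node, and every blue node has in-degree

$$i=\frac m{(1-\phi)n}=d_0\Big(1+\frac{\theta\phi}{1-\phi}\Big).$$

Consider a repair as in the statement, with PageRank $\pi$ and out-degrees $D$. Define $\omega_x$ by $\pi_x/D_x=e^{\omega_x}/(ni)$. Summing the first constraint in Equation 6 over $B$ gives $\sum_xd_x\pi_x/D_x\le1-\phi$, that is, $\sum_xd_xe^{\omega_x}\le m$. Since $e^\omega\ge1+\omega$, we get

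$$\Omega:=\sum_xd_x\omega_x\le0.$$

For a blue node $v$, let $\bar\omega_v$ be the mean of $\omega$ over its in-neighbors in $G$. The same constraint and convexity give $n\pi_v\ge\gamma+\alpha e^{\bar\omega_v}\ge e^{\alpha\bar\omega_v}$. Hence

$$D_v/i=n\pi_ve^{-\omega_v}\ge1+\alpha\bar\omega_v-\omega_v.$$

For a member $x$, the floor gives $D_x/i\ge\theta e^{-\omega_x}\ge\theta(1-\omega_x)$. We add these inequalities. Since $d_x/d_0$ equals $1$ on $B$ and $\theta$ on $S$, and $\sum_{v\in B}\bar\omega_v=\Omega/i$,

$$\frac1i\sum_xD_x\ \ge\ \frac m{d_0}-\Big(\frac1{d_0}-\frac\alpha i\Big)\Omega\ \ge\ \frac m{d_0}.$$

The repair therefore has at least $m(i/d_0-1)=\theta\phi m/(1-\phi)$ links. □

Combining the two theorems, and approximating $\theta$ from below by rationals, we obtain the exact worst case.

**Corollary 5.3.** *Fix $\gamma$, $\phi$ and $\theta\in[\gamma,1]$. Along any sequence of networks with $m/n\to\infty$ and maximum out-degree $o(n)$, there are repairs giving every member PageRank at least $\theta/n$ with at most*

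$$\Big(\frac{\theta\phi}{1-\phi}+o(1)\Big)m$$

*links. The constant cannot be lowered.*

For $\gamma=0.15$ and two groups of equal size, parity for the group requires enlarging the edge set by 15% in the worst case. Parity for every member requires doubling it. The factor $\gamma$ appears because a farm keeps a diverted walk until it restarts. Ordinary members may send the walk back after one step, so it has to be diverted again.

In the same regime, an unfair network can be repaired without harming any member whose PageRank is at most $M/n$. The floors $\ell_v=\min\{p(v),M/n\}$ achieve this with at most $(p(S)/(1-\phi)+o(1))m$ links.

## 6 CONCLUSIONS

We studied how link recommendations divide the PageRank that they win for a group. Under Condition 2, if all members are within a bounded distance of the other group, minimizing the number of links forces nearly all of the gain onto $O(n^{1/3})$ nodes. Individual floors let a recommender guarantee each member a share, and for large average degree we determined their price.

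Our results are asymptotic, and we report no experiments. The concentration theorem concerns the objective, and it applies to a particular recommender, such as those of [16], only when that recommender is nearly optimal. We leave open the exact exponent when members have depth greater than one, and the case of heavy-tailed PageRank.

## A PROOF OF LEMMA 4.3

Take $K_1\ge\max\{2K_0,\ \Delta/(\gamma c_1)\}$, and put

$$k=I+\Big\lceil\frac{n(\Delta/K)^j}{\gamma c_1}\Big\rceil\le I+n.$$

Let $D^*$ attain $f(k)$. By Lemmas 4.1 and 4.2,

$$\beta(D^*)\le1-\phi-(\Delta/K)^j/\gamma,\qquad D^*_x<2K_0\le K\ \text{ for all }x.$$

Let $U$ be the set of nodes reachable from $W$ in $G$ by at most $j-1$ edges. Then $|U|\le j\Delta^{j-1}w$. Set $D_x=K$ on $U$ and $D_x=D_x^*$ elsewhere, and point every new link into $W$. This is possible because $x$ has at least $w-1-d_x\ge D_x-d_x$ available targets there. The number of links is at most $k+K|U|$, as claimed.

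Suppose a walk uses a new link and stops in $B$. After its last new link it is in $W$, so it must then follow at least $j$ old edges. The first $j$ of these leave nodes of $U$, where an old edge is chosen with probability at most $\Delta/K$. The expected number of steps of the walk is less than $1/\gamma$. A union bound over the steps gives $z(B)\le(\Delta/K)^j/\gamma$. As $\beta(D)\le\beta(D^*)$, we obtain $p^L(B)\le1-\phi$.

Now let $w\le c_3n$, with $c_3$ small. Since $I=\Theta(n)$, the nodes outside $U$ are the sources of at least $I-2K_0|U|\ge I/2$ new links. We choose their targets by moving a pointer cyclically around $W$. Each source in turn takes the next nodes, skipping itself and its old out-neighbors.

A source passes at most $D_x+1\le w$ positions, so it never meets a node twice. Each node of $W$ is therefore skipped at most $\Delta'+1$ times in all. It receives at least

$$I/(2w)-\Delta'-2\ge I/(4w)$$

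of these links, and each carries at least $\alpha\gamma/(2K_0n)$. Thus $p^L(v)\ge2c_2/w$ on $W$, for a constant $c_2>0$. Finally, $p(v)\le M/n\le c_2/w$ if $c_3$ is small enough. □

## B PROOF OF THEOREM 5.1

We may assume $\varepsilon\le1$. Define the constants

$$s=\frac{\varepsilon\alpha(1-\phi)}2,\quad\mu=\frac{\gamma s}8,\quad A=\Big\lceil\frac4{\gamma s}\Big\rceil,\quad\sigma=\frac{\varepsilon\phi}A,\quad b=\max\Big\{M,\frac2\sigma\Big\},\quad A'=\Big\lceil\frac{2b}{\mu^2}\Big\rceil.$$

We take $K$ large in terms of these. The degree assumption implies $n\ge K$, so $n$ is large too.

**Creating slack.** Let $(\pi,D)$ be optimal in Program 6, and put $\hat\pi=(\pi+\varepsilon\ell)/(1+\varepsilon)$. Then $\ell\le\hat\pi\le\pi$, and

$$\frac\gamma n+\alpha\sum_{(x,v)\in E}\frac{\hat\pi_x}{(1+\varepsilon)D_x}\le\frac\gamma n+\frac{\pi_v-\gamma/n}{1+\varepsilon}\le\hat\pi_v.$$

Since $\ell(V)\le1-\alpha(1-\phi)$ and $\ell(B)=\gamma(1-\phi)$, we also have

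$$\hat\pi(V)\le1-s,\qquad\hat\pi(B)\le1-\phi-s.$$

**Planning the PageRank.** Let $W$ consist of the $\lfloor\sigma n\rfloor$ members of smallest out-degree. Then $\sum_{x\in W}d_x\le\varepsilon m/A$ and $1/|W|\le b/n$. Define

$$D^1_x=\begin{cases}\max\{A',\ Ad_x\},&x\in W,\\ \max\{A',\ \min\{\lceil(1+\varepsilon)D_x\rceil,\ Ad_x\}\},&x\notin W.\end{cases}$$

Call $x$ *saturated* if $D_x^1\ge Ad_x$. An unsaturated node lies outside $W$ and has $D^1_x\ge(1+\varepsilon)D_x$.

For $0\le\lambda\le1/|W|$, let $\ell^\lambda_v=\max\{\ell_v,\lambda\}$ on $W$ and $\ell_v^\lambda=\ell_v$ elsewhere. Put $h=\mu/n$, and let $\rho$ solve

$$\rho_v=\max\Big\{\ell_v^\lambda,\ \frac\gamma n+\alpha\sum_{(x,v)\in E}y_x\Big\},\qquad y_x=\min\Big\{\frac{\rho_x}{D_x^1},\,h\Big\}.$$

The right side is a contraction in the $1$-norm, with factor $\alpha$. Thus $\rho$ is unique and is Lipschitz in $\lambda$.

Let $Y=\{v:\ell^\lambda_v=\ell_v\}$ and $e=(\rho-\hat\pi)^+$. The set $Y$ contains all blue nodes and all unsaturated nodes. For $v\in Y$,

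$$e_v\le\alpha\sum_{(x,v)\in E}\Big(y_x-\frac{\hat\pi_x}{(1+\varepsilon)D_x}\Big)^+.$$

The summand is at most $e_x/d_x$ if $x$ is unsaturated, and at most $\rho_x/(Ad_x)$ otherwise. Summing over $Y$ gives $e(Y)\le\alpha e(Y)+\rho(V)/A$, so

$$e(Y)\le s\,\rho(V)/4.$$

At $\lambda=0$ we have $Y=V$, and hence $\rho(V)\le(1-s)/(1-s/4)\le1-3s/4$. At $\lambda=1/|W|$ we have $\rho(V)\ge1$. Choose $\lambda$ so that $\rho(V)=1-s/2$. Then $\rho(B)\le1-\phi-3s/4$, which gives

$$\rho(S)\ge\phi+s/4,\qquad\rho\ge\ell.\tag{7}$$

**Fixing the degrees.** Let $D^*_x=\lfloor\rho_x/y_x\rfloor=\max\{D^1_x,\lfloor\rho_x/h\rfloor\}$. Then

$$\rho_x-h\le D^*_xy_x\le\rho_x.\tag{8}$$

Since $\sum_xy_x\le1/A'$, every node has $\rho_v\le b/n+1/A'$. Therefore, for $K$ large,

$$D^*_x\le\max\Big\{A',\ Ad_x,\ \frac b\mu+\frac n{\mu A'}\Big\}\le\frac{\mu n}b<n-1.\tag{9}$$

The number of new links is

$$k(D^*)\le\mathrm{val}+\varepsilon(m+\mathrm{val})+\varepsilon m+(A'+1+1/\mu)\,n.$$

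By Theorem 5.2(1), $m+\mathrm{val}\le m/(1-\phi)$. Running the construction with $\varepsilon(1-\phi)/2$ in place of $\varepsilon$ gives the stated size.

**Choosing the targets.** Define the *demand* of $v$ as

$$u_v=\rho_v-\frac\gamma n-\alpha\sum_{(x,v)\in E}y_x\ge0.$$

If $u_v>0$, then $\rho_v=\ell_v^\lambda\le b/n$. We say that a new link out of $x$ *delivers* $\alpha y_x\le h$ to its target.

Place the new links one at a time. A target is available to $x$ if it is neither $x$ nor a current out-neighbor of $x$. Point each link at an available node whose demand is not yet met. If there is none, call the link *spare* and point it at any available node.

We claim that all demands are met. By Equation 8, the total delivery exceeds $u(V)$ by at least

$$\gamma(1-\rho(V))-nh=3\mu.$$

Links that are not spare deliver at most $u(V)+nh=u(V)+\mu$. So the spare links deliver at least $2\mu$.

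Suppose the demand of $v$ is never met. Then every source of a spare link is either $v$ or an in-neighbor of $v$ in the final graph. The links out of $v$ deliver at most $\rho_v\le b/n\le\mu/2$. The in-neighbors $x$ of $v$ satisfy $\sum_x\alpha y_x<\rho_v\le b/n$, so by Equation 9 their links deliver at most $\mu$ in total. The spare links thus deliver at most $3\mu/2$, a contradiction.

Let $L$ be the resulting set of links. All demands are met and $y_x\le\rho_x/D^*_x$, so

$$\rho_v\le\frac\gamma n+\alpha\sum_{(x,v)\in E\cup L}\frac{\rho_x}{D^*_x}.$$

Iterating this inequality gives $\rho\le p^L$. By Equation 7, $L$ is an $\ell$-repair.

**Running time.** Program 6 is convex over a polynomially bounded region. The vector $\rho$ is found by iterating the contraction upward from $\ell^\lambda$, which preserves the floors exactly, and $\lambda$ is found by bisection. The group bound in Equation 7 and the delivery estimate both have constant slack. Inverse-polynomial accuracy therefore suffices in these numerical steps, and the algorithm runs in polynomial time. □
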